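# Local Optima in Off-Policy Multi-Objective Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy multi-objective optimization returns $K$ policies whose estimated values have a large hypervolume. Its guarantees assume an $\alpha$-approximate maximization oracle. In practice the oracle is a policy gradient, for which no $\alpha$ is known. We determine how good this oracle is when the policy class is closed under mixing. With two objectives, every stationary set without redundant policies is $2K^2/(2K^2+K-1)$-approximate, hence always $8/9$-approximate, and it recovers $K/(K+1)$ of the hypervolume of the whole Pareto front. Both constants are optimal for every $K$. With three objectives, a three-armed bandit has an attracting local maximum that recovers less than half, however large $K$ is. For any number of objectives, we characterize the worst ratio up to a factor of $e$. It tends to $1/K$ as the number of objectives grows, and guaranteeing any better constant is NP-hard.

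## 1 Introduction

*Off-policy multi-objective optimization* uses logged data to find a short list of policies that trade off several objectives. A decision maker then picks one. Alizadeh et al. (2024) measure a list of $K$ policies by its *hypervolume* and maximize a pessimistic estimate of it. They prove that the result is $\alpha$-optimal up to statistical error, provided that the maximization is done by an $\alpha$-approximate oracle.

For a small finite policy class, greedy selection is such an oracle. For continuous classes, Alizadeh et al. (2024) instead run a policy gradient on all $K$ policies jointly. The hypervolume is not concave, so their analysis does not cover this algorithm. We ask which $\alpha$ the policy gradient delivers, and whether another efficient oracle could do better.

To see what can go wrong, consider a news service that balances clicks, subscriptions, and ad revenue. The optimizer returns ten policies. They are distinct and Pareto optimal, and every small change makes the list worse. Yet all ten have the same ratio of clicks to subscriptions, so the editor never sees that trade-off. We show that this happens in the simplest problem with three objectives, and that no comparable loss is possible with two.

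We make four contributions. First, we observe that the pessimistic estimator is concave in the policy, so one analysis covers true, estimated, and pessimistic values. Second, we find the exact worst-case ratio of stationary sets for two objectives (Section 3). Third, we construct poor local maxima for three or more objectives and characterize the worst ratio up to a factor of $e$ (Section 4). Finally, we prove that the ratio $1/K$, which stationary sets always attain, is the best that a polynomial-time oracle can guarantee unless P = NP (Section 5). Proofs that do not appear in the main text are in Appendix A.

## 2 Setting

Section 2.1 defines the optimization problem. Section 2.2 defines the sets at which a gradient method can stop.

### 2.1 Concave Problems

We write $[n]=\{1,\dots,n\}$, compare vectors entry-wise, and denote the volume of a region $U$ by $|U|$. The *box* of a vector $v$ is $[0,v]=\{y:0\le y\le v\}$.

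A contextual bandit has contexts $x_1,\dots,x_n$, a finite action set $\mathcal A$, and mean rewards $r(x,a)\in[0,1]^m$, where $m$ is the number of objectives. The value of a policy is
$$V(\pi)=\frac1n\sum_{t=1}^n\sum_{a\in\mathcal A}\pi(a\mid x_t)\,r(x_t,a).$$
Given actions $A_t$ and rewards $Y_t$ logged by a policy $\pi_0>0$, Alizadeh et al. (2024) use
$$\hat V_i(\pi)=\frac1n\sum_{t=1}^n\frac{\pi(A_t\mid x_t)}{\pi_0(A_t\mid x_t)}Y_{t,i},\qquad c_i(\pi)=\frac{\beta\sigma}{n}\sqrt{\sum_{t=1}^n\max_{a}\frac{\pi(a\mid x_t)^2}{\pi_0(a\mid x_t)^2}},$$
where $\beta$ is a confidence parameter and $\sigma$ is the noise level. Their *pessimistic estimator* is $L_i=\hat V_i-c_i$. Both $V$ and $\hat V$ are linear in $\pi$, and $c_i$ is a norm. Hence $L_i$ is concave.

A *concave problem* is a compact convex policy class $\Pi$ with a continuous map $F:\Pi\to\mathbb R^m$ whose entries are concave. The class of all randomized policies is convex, and so is the class of mixtures of finitely many base policies. The *hypervolume* of a collection $S$ of policies is
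$$\mathrm{vol}(S,F)=\Big|[0,1]^m\cap\bigcup_{\pi\in S}[0,F(\pi)]\Big|.$$
Replacing $F_i$ by $\min\{F_i,1\}$ preserves concavity and all hypervolumes, so we assume $F_i\le1$. Let $\mathrm{OPT}_K$ be the largest hypervolume of $K$ policies. We write
$$U=\bigcup_{\pi\in S}[0,F(\pi)],\qquad P=\bigcup_{\pi\in\Pi}[0,F(\pi)].$$
The region $P$ is convex because $F$ is concave. We say that $S$ *recovers* the fraction $|U|/|P|$.

### 2.2 Stationary Sets

We identify a set of $K$ policies with a tuple in $\Pi^K$.

**Definition 1.** A set $S\in\Pi^K$ is *stationary* if, for all $S'\in\Pi^K$,
$$\liminf_{\eta\downarrow0}\frac{\mathrm{vol}((1-\eta)S+\eta S',F)-\mathrm{vol}(S,F)}{\eta}\le0.$$
It is *irredundant* if deleting any one of its policies lowers the hypervolume. We let $\alpha(m,K)$ be the infimum of $\mathrm{vol}(S,F)/\mathrm{OPT}_K$ over all concave problems with $m$ objectives and all irredundant stationary $S\in\Pi^K$.

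Every local maximum is stationary. Irredundance is needed because a strictly dominated policy has zero gradient and wastes its slot. Such a policy is easy to revive.

**Lemma 1.** *Let $S$ have positive hypervolume and a redundant policy. That policy can be replaced by a copy of another one so that the hypervolume is unchanged, and the new set either is not stationary or has hypervolume $|P|$.*

The next lemma connects Definition 1 to softmax policies. It is an analogue of a single-objective result of Agarwal et al. (2021).

**Lemma 2.** *Give each of the $K$ policies one softmax parameter per context-action pair. Run gradient ascent on the hypervolume with bounded positive step sizes whose sum is infinite. If the policies converge to $S$ and the hypervolume is continuously differentiable near $S$, then $S$ is stationary in the class of all randomized policies.*

## 3 Two Objectives

In Section 3.1, we describe the region that a stationary set leaves uncovered. In Section 3.2, we compare it with the covered region and obtain $\alpha(2,K)$.

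### 3.1 Steps and Notches

Let $m=2$ and let $S$ be irredundant and stationary. Its values $v_k=(p_k,q_k)$ can be ordered so that
$$0=p_0<p_1<\dots<p_K,\qquad q_1>\dots>q_K>q_{K+1}=0.$$
The region $U$ is a staircase. Step $k$ has width $w_k=p_k-p_{k-1}$, height $h_k=q_k-q_{k+1}$, and area $s_k=w_kh_k$. In total, $|U|=\sum_{j\le k}w_jh_k$.

**Lemma 3.** *For all $y\in P$ and $k\in[K]$,*
$$\frac{y_1-p_k}{w_k}+\frac{y_2-q_k}{h_k}\le0.\tag{1}$$
*Consequently, $w_1\ge\dots\ge w_K$ and $h_1\le\dots\le h_K$.*

*Proof.* Let $y\le F(\pi)$, and replace $\pi_k$ by $(1-\eta)\pi_k+\eta\pi$. By concavity, the new value is at least $v_k+\eta(y-v_k)$. For small $\eta$, the hypervolume changes by at least
$$(w_k+\eta(y_1-p_k))(h_k+\eta(y_2-q_k))-w_kh_k.$$
Stationarity gives (1). Taking $y=v_{k+1}$ yields $w_{k+1}\le w_k$, and taking $y=v_{k-1}$ yields $h_{k-1}\le h_k$. ∎

For $k=0,\dots,K$, let $o_k=(p_k,q_{k+1})$ and define the *notch* $N_k=\{y\in P:y>o_k\}$. The notches are disjoint by (1). Together they contain exactly the points of $P\setminus U$ with positive entries.

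In the coordinates $z=y-o_k$, inequality (1) for either adjacent step $j\in\{k,k+1\}\cap[K]$ reads
$$z_1/w_j+z_2/h_j\le1.\tag{2}$$
So $N_k$ lies in a triangle with a right angle at $o_k$ and area $\omega_k/2$, where
$$\omega_0=s_1,\qquad\omega_K=s_K,\qquad\omega_k=\min\{s_k,s_{k+1}\}\quad\text{for }0<k<K.$$

A competing set can gain area only in the notches. There are $K+1$ notches and only $K$ competitors, so one notch is empty. The key step is to show that this costs the competitor one of its policies.

**Lemma 4.** *There are integers $\nu_0,\dots,\nu_K\ge0$ with $\sum_k\nu_k\le K-1$ such that*
$$\mathrm{OPT}_K-|U|\le\sum_{k=0}^K\frac{\nu_k}{\nu_k+1}\cdot\frac{\omega_k}2.$$

*Proof.* The boxes of $\nu$ points in the triangle (2) cover at most a fraction $\nu/(\nu+1)$ of it. To see this, move the points up to the hypotenuse. The uncovered part then consists of $\nu+1$ similar triangles whose scale factors sum to $1$.

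A point of $P$ that dominates a point of $N_k$ lies in $N_k$ itself. Hence any collection of points of $P$, with $\nu_k$ of them in $N_k$, covers an area of at most $\sum_k\frac{\nu_k}{\nu_k+1}\frac{\omega_k}2$ outside $U$.

Take $K$ points of $P$ whose boxes form a region $U'$ of area $\mathrm{OPT}_K$, and call them competitors. If some competitor lies in no notch, we are done. Otherwise, an empty notch is adjacent to an occupied one. After swapping the objectives if necessary, $N_{k-1}$ is empty and $N_k$ is occupied for some $k\in[K]$. Let $u=o_k+z$ be a competitor in $N_k$ with the largest second entry, and let
$$B=(p_{k-1},p_k]\times(u_2,q_k]\subseteq U.$$

Suppose that a competitor $u'$ dominates a point of $B$. Since $u'\notin U$, either $u'_2>q_k$ or $u'_1>p_k$. In the first case, $u'\in N_{k-1}$. In the second, $u'\in N_k$ and $u'_2>u_2$. Both are impossible, so $B\subseteq U\setminus U'$. By (2),
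$$|U\setminus U'|\ge|B|=w_k(h_k-z_2)\ge z_1h_k\ge z_1z_2.$$
The box of $u$ covers an area of exactly $z_1z_2$ outside $U$. Therefore $|U'|-|U|=|U'\setminus U|-|U\setminus U'|$ is at most the area that the other $K-1$ competitors cover outside $U$. ∎

### 3.2 Approximation Ratio

Large notches force a large staircase. To quantify this, let $\lambda(\tau)$ be the number of notches with $\omega_k>\tau$, and let $\phi(j)=j(2K+1-j)/2$.

**Lemma 5.** $|U|\ge\int_0^\infty\phi(\lambda(\tau))\,d\tau$.

*Proof.* Lemma 3 gives $w_jh_k\ge\max\{s_j,s_k\}$ for $j\le k$. Let $\kappa(\tau)$ be the number of steps with $s_k>\tau$. Exactly $\phi(\kappa(\tau))$ pairs $j\le k$ have $\max\{s_j,s_k\}>\tau$. Hence $|U|\ge\int_0^\infty\phi(\kappa(\tau))\,d\tau$.

If $\kappa=K$, then $\lambda=K+1$, and $\phi(K+1)=\phi(K)$. Otherwise, fix $j$ with $s_j\le\tau$. Map each notch $k$ with $\omega_k>\tau$ to step $k+1$ if $k<j$, and to step $k$ if $k\geq j$. Notches $j-1$ and $j$ are not mapped, so this is an injection into the steps of area above $\tau$. Thus $\lambda\le\kappa$, and $\phi$ is increasing on $[0,K]$. ∎

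Our first main result follows by chaining Lemmas 4 and 5.

**Theorem 1.** *In any concave problem with two objectives, every irredundant stationary set $S$ of $K$ policies satisfies*
$$\mathrm{vol}(S,F)\ge\frac{2K^2}{2K^2+K-1}\,\mathrm{OPT}_K,\qquad \mathrm{vol}(S,F)\ge\frac K{K+1}\,\mathrm{vol}(\Pi,F).$$
*For every $K$, both constants are optimal, even for strict local maxima in bandits with one context and at most three actions.*

*Proof.* The function $\nu/(\nu+1)$ is concave and increasing. Lemma 4 and Jensen's inequality therefore give
$$\mathrm{OPT}_K-|U|\le\frac12\int_0^\infty\sum_{k:\,\omega_k>\tau}\frac{\nu_k}{\nu_k+1}\,d\tau\le\int_{\{\tau>0:\,\lambda(\tau)\ge1\}}\frac{\lambda(\tau)\,(K-1)}{2(K-1+\lambda(\tau))}\,d\tau.$$
For $1\le\lambda\le K+1$, we have
$$(K-1+\lambda)(2K+1-\lambda)=2K^2+(\lambda-1)(K+1-\lambda)\ge2K^2.$$
So the last integrand is at most $\frac{K-1}{2K^2}\phi(\lambda(\tau))$. By Lemma 5, $\mathrm{OPT}_K-|U|\le\frac{K-1}{2K^2}|U|$, which is the first claim.

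For the second claim, note that $\phi(\lambda)\ge K\lambda/2$ for $0\le\lambda\le K+1$. Hence
$$|P|-|U|\le\frac12\sum_k\omega_k=\frac12\int_0^\infty\lambda(\tau)\,d\tau\le\frac{|U|}K.$$
The matching examples are in Appendix A.3. ∎

Thus $\alpha(2,K)=2K^2/(2K^2+K-1)$. The minimum is $8/9$, at $K=2$, and the ratio exceeds $0.95$ at $K=10$. The theorem needs no assumption on the smoothness, slope, or curvature of the Pareto front.

## 4 More Than Two Objectives

Now we show that Theorem 1 is special to two objectives. The central example is the *orthogonal bandit*. It has one context and $m$ actions, and action $i$ earns $1$ in objective $i$ and $0$ in the others. All randomized policies are allowed. Thus $V(\pi)=\pi$, $\mathrm{OPT}_1=m^{-m}$, and $|P|=1/m!$.

Let $G(m,K)$ be the ratio $\mathrm{OPT}_K/\mathrm{OPT}_1$ in this bandit. Then $G(m,K)\le\min\{K,m^m/m!\}$, and the triangle argument in Lemma 4 gives $G(2,K)=2K/(K+1)$.

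### 4.1 General Guarantee

A stationary set is at least as good as the best single policy.

**Lemma 6.** *In any concave problem, every stationary set with positive hypervolume satisfies*
$$\mathrm{vol}(S,F)\ge\mathrm{OPT}_1\ge\mathrm{OPT}_K/G(m,K).$$

*Proof.* Let $\pi$ be the best single policy and $v=F(\pi)>0$. Mix every policy of $S$ with $\pi$, giving $\pi$ weight $\eta$. The new region contains $(1-\eta)U+\eta[0,v]$. By the Brunn–Minkowski inequality, its volume is at least
$$\big((1-\eta)|U|^{1/m}+\eta\,\mathrm{OPT}_1^{1/m}\big)^m.$$
If $0<|U|<\mathrm{OPT}_1$, this contradicts stationarity.

Next, $v$ maximizes $\prod_iy_i$ over the convex set $P$, so $\sum_iy_i/v_i\le m$ on $P$. Dividing coordinate $i$ by $mv_i$ therefore maps $P$ into the region of the orthogonal bandit. This map divides volumes by $m^m\,\mathrm{OPT}_1$, which gives the second inequality. ∎

### 4.2 Poor Local Maxima

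Lemma 6 is nearly tight, because the policies can get stuck on a line.

**Theorem 2.** *For all $m\ge3$ and $K\ge1$, the orthogonal bandit has an irredundant local maximum $S$ such that*
$$\mathrm{vol}(S,V)<\frac{(m-1)!}{(m-1)^{m-1}}\,\mathrm{vol}(\Pi,V)<e\cdot\mathrm{OPT}_1.$$
*It lies in the relative interior of $\Pi^K$, and the Hessian of the hypervolume on $\Pi^K$ is negative definite there.*

*Proof.* Let $d=m-1$. Call values $v_1,\dots,v_K>0$ a *chain* if $v_{k,m}$ strictly increases in $k$ and every other entry strictly decreases. This is an open condition, and it implies irredundance. Slicing along objective $m$, with $v_{0,m}=0$, shows that a chain has hypervolume
$$\sum_{k=1}^K(v_{k,m}-v_{k-1,m})\prod_{i=1}^dv_{k,i}.\tag{3}$$

Write $\pi_k=(z_k\rho_k,1-z_k)$, where $\rho_k$ is a distribution on $[d]$. Let $z_0=1$ and $t_k=z_k/z_{k-1}\in(0,1)$. Then $(t,\rho)$ are smooth coordinates on chains, and (3) equals
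$$d^{-d}f_K(t)-\sum_{k=1}^K(z_{k-1}-z_k)z_k^d\Big(d^{-d}-\prod_{i=1}^d\rho_{k,i}\Big),\qquad f_K(t)=\sum_{k=1}^K(z_{k-1}-z_k)z_k^d.\tag{4}$$
Comparison with $\int_0^1z^d\,dz$ shows that $f_K<1/m$.

We claim that $f_K$ attains its maximum on $(0,1)^K$ with a negative definite Hessian. Set $f_0=0$ and assume the claim for $f_{K-1}$, with maximum $\mu<1/m$. Then
$$f_K(t)=g(t_1)-t_1^m\big(\mu-f_{K-1}(t_2,\dots,t_K)\big),\qquad g(t_1)=t_1^d-(1-\mu)t_1^m.$$
The function $g$ is maximized at $d/(m(1-\mu))\in(0,1)$, where $g''<0$. The bracket is nonnegative, and it vanishes together with its gradient at the maximizer of $f_{K-1}$. So $f_K$ has a maximizer with a block-diagonal, negative definite Hessian.

Take this maximizer $t$ and let all $\rho_k$ be uniform. The result is a chain. Each term $d^{-d}-\prod_i\rho_{k,i}$ in (4) attains its minimum $0$ there, with a positive definite Hessian. Hence (4) has zero gradient and a negative definite Hessian. Its value is below $1/(md^d)$, and
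$$\frac1{md^d}=\frac{d!}{d^d}\cdot\frac1{m!}=\Big(1+\frac1d\Big)^dm^{-m}<e\,m^{-m}.\qquad∎$$

For $m=3$, this set recovers less than half of the hypervolume for every $K$, whereas the optimal set recovers all of it as $K\to\infty$. Since the Hessian is negative definite, a softmax policy gradient with a small step size converges to this set from an open set of initializations.

The next two lemmas handle the case of many objectives.

**Lemma 7.** *For all $m\ge3$, $\alpha(m,K)\le1/G(m-1,K)$.*

**Lemma 8.** *Let $u_1,\dots,u_K\in\{-1,1\}^m$ be orthogonal to each other and to the all-ones vector $\mathbf 1$. For $0<R\le m$, the union of the boxes $[0,\mathbf 1+\frac Rmu_k]$ has volume at least*
$$K\Big(1-\frac{R^2}{2m}\Big)-\binom K2e^{-R/2}.$$

**Theorem 3.** *For all $m\ge3$ and $K\ge1$,*
$$\frac1{G(m,K)}\le\alpha(m,K)\le\min\Big\{\frac e{G(m,K)},\ \frac1{G(m-1,K)}\Big\}.$$
*In particular, $\alpha(m,K)\ge1/K$, $\alpha(3,K)\le(K+1)/(2K)$, and $\lim_{m\to\infty}\alpha(m,K)=1/K$.*

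*Proof.* The three displayed bounds are Lemma 6, Theorem 2, and Lemma 7. They also show that $G$ is nondecreasing in $m$.

For the limit, let $2^K$ divide $m$. Choose $u_1,\dots,u_K$ so that each sign pattern in $\{-1,1\}^K$ occurs in equally many coordinates. Apply Lemma 8 to the policies $\frac1m(\mathbf 1+\frac Rmu_k)$ with $R=m^{1/3}$. It gives $G(m,K)\to K$. ∎

## 5 Computational Hardness

The ratio $1/K$ is already attained by the best single policy, which solves the concave program $\max_\pi\sum_i\log F_i(\pi)$. We show that no efficient oracle improves on it. The reduction is from Label Cover, in the following standard form (Arora et al., 1998; Raz, 1998; Feige, 1998).

**Label Cover.** For every $\delta>0$, there are finite alphabets $\Sigma$ and $\Gamma$ for which the following problem is NP-hard. The input is a biregular bipartite graph on $\mathcal X\cup\mathcal Z$ with a map $f_{xz}:\Sigma\to\Gamma$ on each edge. A labeling $b:\mathcal X\to\Sigma$, $\gamma:\mathcal Z\to\Gamma$ satisfies edge $xz$ if $f_{xz}(b(x))=\gamma(z)$. One must distinguish *yes instances*, where some labeling satisfies all edges, from *no instances*, where every labeling satisfies at most a fraction $\delta$.

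**Theorem 4.** *Fix $K\ge2$ and $\varepsilon>0$. Let the input be a table of rational mean rewards with any number of objectives, let $F=V$, and let $\Pi$ contain all randomized policies. It is NP-hard to distinguish*
$$\mathrm{OPT}_K\ge(K-\varepsilon)\,\mathrm{OPT}_1\qquad\text{from}\qquad\mathrm{OPT}_K\le(1+\varepsilon)\,\mathrm{OPT}_1.$$
*Hence, unless* P = NP, *no polynomial-time oracle is $\alpha$-approximate for a constant $\alpha>1/K$.*

*Proof.* Choose an integer $R\ge2$ with $\frac K{2R}+\binom K2e^{-R/2}\le\varepsilon$. Then choose $\delta$ with $e^{RK\sqrt\delta}\le1+\varepsilon$, and take a Label Cover instance for this $\delta$. Pad $\Gamma$ with unused labels so that $2^{K|\Gamma|}\ge R^3$. Let $D$ be the degree of the vertices in $\mathcal Z$.

*Construction.* The contexts are the $n$ vertices in $\mathcal X$. The actions are the pairs $(k,b)\in[K]\times\Sigma$ and one null action. The objectives are the pairs $(z,\xi)$ with $z\in\mathcal Z$ and $\xi\in\{-1,1\}^{[K]\times\Gamma}$. So $m=|\mathcal Z|\,2^{K|\Gamma|}\ge R^3$, which is linear in the input size. If $xz$ is an edge, let
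$$r_{(z,\xi)}(x,(k,b))=\frac12\Big(1+\frac{Rn}{mD}\,\xi(k,f_{xz}(b))\Big).$$
All other rewards are $1/2$. The rewards lie in $[0,1]$ because $n\le D|\mathcal Z|$.

Fix a policy $\pi$. Let $\mu_z(k,\gamma)$ be the probability that $\pi$, in a uniformly random neighbor $x$ of $z$, takes an action $(k,b)$ with $f_{xz}(b)=\gamma$. Then
$$V(\pi)=\frac12\Big(\mathbf 1+\frac Rmu(\pi)\Big),\qquad u_{(z,\xi)}(\pi)=\langle\xi,\mu_z\rangle.$$
The entries of $u(\pi)$ sum to zero. By the AM–GM inequality, $\mathrm{OPT}_1=2^{-m}$, and the null action attains it.

*Yes instances.* Take a labeling that satisfies all edges, and let $\pi_k$ take action $(k,b(x))$ in context $x$. Then $u_{(z,\xi)}(\pi_k)=\xi(k,\gamma(z))$. These $K$ vectors satisfy the assumptions of Lemma 8. Therefore $2^m\,\mathrm{OPT}_K\ge K-\varepsilon$.

*No instances.* Fix any $\pi$. Label each $z$ with the $\gamma$ in a largest entry $\mu_z(k,\gamma)$. Label each $x$ with the $b$ in an action drawn from $\pi(\cdot\mid x)$, or arbitrarily if that action is null. The expected fraction of satisfied edges is at least $\mathbb E_z\|\mu_z\|_\infty$, where $z$ is uniform. So this average is at most $\delta$. Since $\|\mu_z\|_1\le1$,
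$$\frac{\|u(\pi)\|_1}m\le\sqrt{\mathbb E_{z,\xi}\langle\xi,\mu_z\rangle^2}=\sqrt{\mathbb E_z\|\mu_z\|_2^2}\le\sqrt{\mathbb E_z\|\mu_z\|_\infty}\le\sqrt\delta.$$
The boxes of any $K$ policies lie in the box of their entry-wise maximum. Thus, for any $S=(\pi_1,\dots,\pi_K)$,
$$2^m\,\mathrm{vol}(S,V)\le\prod_{i=1}^m\Big(1+\frac Rm\sum_{k=1}^K|u_i(\pi_k)|\Big)\le e^{RK\sqrt\delta}\le1+\varepsilon.$$

Finally, the hypervolume of a fixed number of policies can be computed exactly by inclusion–exclusion. So an $\alpha$-approximate oracle separates the two cases once $\alpha(K-\varepsilon)>1+\varepsilon$. ∎

For $K=2$, the theorem says that it is hard to tell whether a second policy nearly doubles the hypervolume or adds almost nothing.

## 6 Discussion

The table summarizes the worst ratio of an irredundant stationary set.

| Objectives | General $K$ | $K=2$ | $K=10$ | $K\to\infty$ |
|---|---|---|---|---|
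| $m=2$ (exact) | $2K^2/(2K^2+K-1)$ | $8/9$ | $200/209$ | $1$ |
| $m=3$ (upper bound) | $(K+1)/(2K)$ | $3/4$ | $11/20$ | $1/2$ |
| $m\to\infty$ (exact) | $1/K$ | $1/2$ | $1/10$ | $0$ |

These results let us replace the oracle in Theorem 2 of Alizadeh et al. (2024) by a first-order condition.

**Corollary 1.** *Let $\Pi$ be compact and convex. Suppose that $|\hat V_i(\pi)-V_i(\pi)|\le c_i(\pi)$ for all $i$ and $\pi$. Let $S_*$ be an optimal set of $K$ policies for $V$. Then every set $S\in\Pi^K$ that is irredundant and stationary for $L$ satisfies*
$$\mathrm{vol}(S,V)\ge\alpha(m,K)\Big(\mathrm{vol}(S_*,V)-2\sum_{\pi\in S_*}\sum_{i=1}^mc_i(\pi)\Big).$$

*Proof.* We have $V_i-2c_i\le L_i\le V_i$. Hence $\mathrm{vol}(S,V)\ge\mathrm{vol}(S,L)\ge\alpha(m,K)\,\mathrm{vol}(S_*,L)$. Lowering one entry of one value by some amount lowers the hypervolume by at most that amount, as in Lemma 4 of Alizadeh et al. (2024). ∎

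The estimator $L$ is not smooth, so Lemma 2 does not always apply to it. For two objectives and a polytope $\Pi$, projected subgradient ascent can be used instead. The objective is Lipschitz and semialgebraic. With step sizes that are square-summable but not summable, every limit point is therefore Clarke critical (Davis et al., 2020, Section 6). Near an irredundant set, the hypervolume is a smooth increasing function of concave functions. Its negative is then Clarke regular, so criticality implies stationarity. Thus Theorem 1 applies to every irredundant limit point.

Our negative results also survive estimation. The maximum in Theorem 2 is strict. If $F$ is uniformly close enough to $V$, its hypervolume over a small closed ball around that maximum is therefore maximized in the interior of the ball. So more data do not remove the poor local maximum.

For hardness, take a uniform logging policy and a dataset that lists every context-action pair $N$ times with its mean reward. Then $\hat V=V\ge1/4$ and $c_i\le\beta\sigma|\mathcal A|/\sqrt N$. An $N$ polynomial in $m$ and $\beta\sigma$ gives $(1-\varepsilon/m)V\le L\le V$. All hypervolumes under $L$ and $V$ then agree up to a factor of $1-\varepsilon$, so beating $1/K$ is NP-hard for $L$ as well.

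## 7 Related Work

Hypervolume gradients go back to Emmerich et al. (2007). Later work keeps dominated points moving and treats nonsmoothness (Deist et al., 2020; Emmerich, 2026). Guevara et al. (2026) prove global convergence for the expected hypervolume of independent samples. Their variable is the sampling distribution, in which the problem is concave, while ours is the set of $K$ policies. We know of no earlier approximation ratio for stationary sets in general concave problems.

For two objectives, Auger et al. (2009) derive the first-order condition on smooth fronts, and (1) is its analogue for convex regions. Equal spacing is optimal on linear fronts (Emmerich et al., 2007; Auger et al., 2009), which is the triangle bound used in Lemma 4. Beume et al. (2009) show that single-point replacements can reach this optimum. Ulrich and Thiele (2012) use submodularity to obtain a ratio of $1/2$ when points can be exchanged for arbitrary candidates. Those exchanges require a global search, whereas stationarity involves only infinitesimal moves.

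For three objectives, Shukla et al. (2014) study optimal points when the front itself is a line segment. Our chain is optimal on such a segment. What is new is that it remains an attracting maximum on the full simplex. Shang et al. (2021) show that a uniform lattice on a triangular front is stable under single-point replacements without always being optimal. The loss of the lattice vanishes as $K$ grows, and the loss in Theorem 2 does not. The comparison with a simplex in Lemma 6 is classical, and appears for instance in Kahn and Kim (1995).

Earlier hardness results concern explicit lists of points. Computing their hypervolume is #P-hard (Bringmann and Friedrich, 2010). Selecting an optimal subset is NP-hard in three dimensions and has an approximation scheme in any fixed dimension (Bringmann et al., 2017). For a list, greedy selection gives $1-1/e$, and constant $K$ is solvable by enumeration. Theorem 4 shows that neither fact extends to the policies of a contextual bandit. Encoding labels by random signs is a known technique in the hardness of norm maximization (Briët et al., 2017).

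## 8 Conclusions

We analyze the hypervolume policy gradient as a maximization oracle. With two objectives, its irredundant stationary sets are nearly optimal, and we find the exact ratio. With three, they can miss half of the hypervolume regardless of the number of policies. With an unbounded number of objectives, their ratio is $1/K$, and no polynomial-time method guarantees more unless P = NP.

Three limitations remain. Our bounds on $\alpha(m,K)$ for fixed $m\ge3$ differ by a factor of up to $e$. Our guarantees need a convex policy class, which excludes softmax policies with restricted features. Finally, we do not determine how often a random initialization reaches a poor local maximum.

## A Omitted Proofs

### A.1 Proof of Lemma 1

Delete the redundant policy. The rest have positive hypervolume, so one of them has a value $v>0$ that is maximal among their values. Copy that policy. If $F(\pi)\le v$ for all $\pi\in\Pi$, the hypervolume is $|P|$.

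Otherwise, $F_i(\pi)>v_i$ for some $\pi$ and $i$. By maximality, there is $0<\delta<\min_jv_j$ such that no remaining box different from $[0,v]$ contains $v-\delta\mathbf 1$. Mix the copy with $\pi$, giving $\pi$ weight $\eta$. For small $\eta$, its box contains all $y$ with
$$v_i<y_i\le v_i+\eta(F_i(\pi)-v_i),\qquad v_j-\delta\le y_j\le v_j-\delta/2\quad\text{for }j\ne i.$$
These points were uncovered, and their volume is a positive multiple of $\eta$. Nothing is lost, because the original policy stays in place. So the set is not stationary. ∎

### A.2 Proof of Lemma 2

Fix one policy and one context, with parameters $\theta_a$ and probabilities $\pi_a$. Let $g_a$ be the derivative of the hypervolume in $\pi_a$, and let $\Delta_a=g_a-\sum_b\pi_bg_b$. Step $\ell$ adds $\eta_\ell\pi_a\Delta_a$ to $\theta_a$, so $\sum_a\theta_a$ is constant. Each $\Delta_a$ converges. It suffices to show that no limit is positive.

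Suppose that, from some step on, $\Delta_{a^*}\ge c>0$ and $|\Delta_a|\le B$ for all $a$. Let $T$ be the running sum of $\eta_\ell\pi_{a^*}$ from that step on. Then $\theta_{a^*}\ge cT-O(1)$.

Since $\theta_{a^*}$ is bounded below, there is $M$ such that $\theta_a\le-M$ implies $B\pi_a\le c\pi_{a^*}/(2|\mathcal A|)$. All increments are bounded. Summing them since the last time that $\theta_a>-M$, or since the first step considered if there is no such time, gives
$$\theta_a\ge-\frac{cT}{2|\mathcal A|}-O(1).$$
Hence $\sum_a\theta_a\ge cT/2-O(1)$, and $T$ is bounded.

All parameters are then bounded below. Their sum is constant, so they are also bounded above. Thus $\pi_{a^*}$ stays away from zero and $T\to\infty$, a contradiction. ∎

### A.3 Optimality of the Constants in Theorem 1

For the second constant, take the orthogonal bandit with $m=2$. Equally spaced policies are the unique maximizer up to order, and they recover exactly $K/(K+1)$.

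For the first constant, let $0<\varepsilon<1$ and take three actions with rewards
$$(0,\,1+K\varepsilon),\qquad(K,\,1),\qquad(K+1-\varepsilon,\,0).$$
Dividing them by $K+1$ puts them in $[0,1]^2$ and changes no ratio of areas, so we compute without this factor. Let $\pi_k$ mix the first two actions so that $v_k=(k,\,1+(K-k)\varepsilon)$. Then $w_k=1$ for all $k$, $h_k=\varepsilon$ for $k<K$, and $h_K=1$.

Near this set, the area is a quadratic polynomial whose gradient in $v_k$ is $(h_k,w_k)$. For $k<K$, the gradient $(\varepsilon,1)$ scores the first two actions equally and the third strictly lower. For $k=K$, the gradient $(1,1)$ strictly prefers the second action.

So every feasible direction has a negative derivative, unless it fixes $\pi_K$ and keeps the other policies on the first two actions. Along those directions, the area is a constant minus $\frac\varepsilon2\sum_kw_k^2$, subject to $\sum_kw_k=K$. This is strictly concave and maximized at $w_k=1$. By the second-order sufficient conditions, the set is a strict local maximum.

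Its area tends to $K$ as $\varepsilon\to0$. The feasible points $(K+(1-\varepsilon)j/K,\ 1-j/K)$ for $j=0,\dots,K-1$ cover an area of $K+(1-\varepsilon)\frac{K-1}{2K}$. The ratio of the two areas tends to $2K^2/(2K^2+K-1)$. ∎

### A.4 Proof of Lemma 7

Let $d=m-1$ and $0<\varepsilon<1$. Take one context and actions $(i,b)\in[d]\times\{0,1\}$. Action $(i,b)$ earns $1-\varepsilon b$ in objective $i$, earns $b$ in objective $m$, and earns $0$ elsewhere. Every policy satisfies $\sum_{i\le d}V_i=1-\varepsilon V_m$.

Choose $0=t_0\le t_1\le\dots\le t_K\le1$ to maximize
$$\sum_{k=1}^K(t_k-t_{k-1})(1-\varepsilon t_k)^d.$$
The numbers $t_0,\dots,t_K$ are distinct. Otherwise a repeated one could be moved into the interior of a nonempty interval, which would increase the sum.

Let $\pi_k$ choose $i$ uniformly and, independently, $b=1$ with probability $t_k$. The values form a chain. By (3) and the AM–GM inequality, no chain has a larger hypervolume. Since being a chain is an open condition, this set is an irredundant local maximum. Its hypervolume is at most $d^{-d}$.

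Policies that always choose $b=1$ reproduce the orthogonal bandit in $d$ objectives, scaled by $1-\varepsilon$, and have $V_m=1$. Therefore $\mathrm{OPT}_K\ge(1-\varepsilon)^d\,G(d,K)\,d^{-d}$. Now let $\varepsilon\to0$. ∎

### A.5 Proof of Lemma 8

Half of the entries of $u_k$ are positive. So each box has volume $(1-R^2/m^2)^{m/2}\ge1-R^2/(2m)$.

For signs $s$ and $s'$, we have $\min\{s,s'\}=(s+s'+ss'-1)/2$. By orthogonality, $\sum_i\min\{u_{j,i},u_{k,i}\}=-m/2$ for $j\ne k$. Hence any two boxes intersect in volume
$$\prod_{i=1}^m\Big(1+\frac Rm\min\{u_{j,i},u_{k,i}\}\Big)\le e^{-R/2}.$$
The volume of the union is at least the sum of the volumes minus the sum of the pairwise intersections. ∎
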